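\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vn}[1]{\|#1\|_{\mathrm v}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp Dimension Thresholds for Multi-Class Classification\\ by Sparse Non-parametric Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is easier to interpret when each class is described by a few variables of its own. Chen and Chang modelled this by writing each class density as a smooth function of at most $r$ variables times a factor that is affine in each of the $d$ variables. For fixed $d$ they obtained strong consistency, with excess error of order $n^{-2/(4+r)}$. We determine the minimax excess error in this model on a cube, up to constants, for every $n$ and every $d$, when the second factor is unknown and bounded. It is attained by one classifier that is told neither the relevant variables nor the smoothness. Uniform consistency is possible if and only if $d=n^{o(1)}$. The fixed-dimensional rate survives until $d$ reaches an explicit multiple of $\ln n$, and no further. For $r\le4$ it is attainable if and only if $d\le r\ln n/\{(8+2r)\ln\kappa\}+O(1)$, where $\kappa=\int_0^1\sqrt{1+3u^2}\,du\approx1.380$. We also find the sample size needed for a given accuracy.
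\end{abstract}

\section{Introduction}
In many classification problems the user wants a description of the classes as well as an accurate label. A natural description is a short list of variables for each class. The remaining variables are usually far more numerous. They may have simple effects, but there is seldom a reason to believe that they have none. It is therefore useful to know how many such variables a classifier can tolerate.

The Bayes rule compares the class densities, weighted by the class probabilities. Van Ryzin \cite{VR} showed that replacing them by estimates raises the error by at most the total $L_1$ estimation error. For $\beta$-smooth problems in $r$ variables the resulting rate $n^{-\beta/(2\beta+r)}$ is optimal \cite{Yang}. Faster rates need further assumptions, such as a margin condition \cite{AT}.

The main obstacle for these rules is the dimension $d$. The Rodeo of Lafferty and Wasserman \cite{LW} is nearly optimal for sparse regression when $d=O(\ln n/\ln\ln n)$, and Liu, Lafferty and Wasserman \cite{LLW} adapted it to densities. Chen and Chang \cite{CC} applied it class by class, assuming that the density of class $y$ satisfies
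\begin{equation}\label{eq:model}
f_y(x)\propto g_y(x_{R_y})\,b_y(x),\qquad |R_y|\le r,\qquad \partial^2b_y/\partial x_j^2=0\quad(j=1,\dots,d).
\end{equation}
Their Theorem 1 states that the error $L_n$ of their rule converges almost surely to the Bayes error $L^\star$. Its proof arrives at the rate $n^{-2/(4+r)}$, with $d$ fixed. Nguyen, Lacour and Rivoirard \cite{NLR} later gave a Rodeo that adapts to the smoothness, with pointwise rates optimal up to logarithms, and noted that it treats polynomial directions as irrelevant. For regression functions that do not depend on the other variables at all, much larger $d$ can be handled, at a price governed by $\ln d$ \cite{CD,YT}. These results do not give the price of $d$ in \eqref{eq:model}, where $b_y$ is unknown, involves every variable and has $2^d$ coefficients. To our knowledge that price has not been determined before.

In this study we determine it. For $\beta$-smooth $g_y$ and bounded $b_y$ on a cube, Theorem \ref{thm} shows that the minimax excess error has the exact order
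\[
n^{-\beta/(2\beta+r)}+\psi(n,d)
\]
for all $n$ and $d$, with the explicit function $\psi$ of \eqref{eq:psi}. Both conclusions of \cite{CC} are thereby extended to growing dimension, with matching impossibility results. Strong consistency holds whenever $d=n^{o(1)}$. The rate $n^{-\beta/(2\beta+r)}$ holds almost surely, with no logarithmic loss, while $d/\ln n$ stays below an explicit constant. Counting parameters does not give this constant: for $d\le0.84\ln n$ the second term is of order $\kappa^dn^{-1/2}$ with $\kappa\approx1.380$, rather than $2^{d/2}n^{-1/2}$. The upper bounds are proved for a new rule and do not use the argument of \cite{CC}. The lower bounds apply to every rule, including the Rodeo.

\section{Methodology}
We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[-1,1]^d\times\{1,\dots,c\}$. Densities, integrals and the norms $\|\cdot\|_p$ on a cube always refer to the uniform \emph{probability} measure. Let $p_y=\PP(Y=y)$, let $f_y$ be the density of class $y$, and put $F_y=p_yf_y$. A rule $\hat y$ has error $L(\hat y)$, and $L(\hat y)-L^\star=\int(\max_yF_y-F_{\hat y})$. For any functions $\hat F_y$, this identity gives Van Ryzin's inequality
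\begin{equation}\label{eq:VR}
L\big(\argmax_y\hat F_y\big)-L^\star\le\sum_{y=1}^c\|\hat F_y-F_y\|_1 .
\end{equation}
Ties are broken in a fixed order. We write $L_n$ for the error of a trained rule given the data.

\subsection{Sparse densities with an unknown multi-affine factor}
The last condition in \eqref{eq:model} says that $b=b_y$ is \emph{multi-affine}: $b(x)=\sum_S\hat b(S)x_S$, where $S\subset\{1,\dots,d\}$ and $x_S=\prod_{j\in S}x_j$. For a set $R$ of relevant variables, $x_R$ denotes instead the subvector, and we write $x=(u,z)$ with $u=x_R$. Then
\begin{equation}\label{eq:interp}
b(u,z)=\sum_{v\in\{-1,1\}^R}b(v,z)\prod_{j\in R}\frac{1+v_ju_j}{2}.
\end{equation}
Thus the values of a multi-affine function are convex combinations of its vertex values, and its integral is their average. In particular, a multi-affine density in $s$ variables is at most $2^s$. Multi-affine densities with uniform margins are those of the Farlie--Gumbel--Morgenstern copulas, for which this representation is used in \cite{BCM}.

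Let $\|g\|_{C^\beta}$ be the maximum of the supremum norms of the partial derivatives of $g$ of orders $0,\dots,\lceil\beta\rceil-1$ and of the $(\beta+1-\lceil\beta\rceil)$-H\"older constants of those of highest order. Fix $c\ge2$, $r\ge1$, $\beta>0$ and $B>1$. For $d\ge r$ and $1<M\le\infty$, let $\mathcal P_d(M)$ be the set of laws with arbitrary $p_y$ and
\[
f_y(x)=g_y(x_{R_y})b_y(x),\qquad |R_y|\le r,\quad g_y\ge0,\quad\|g_y\|_{C^\beta}\le B,
\]
where each $b_y$ is a multi-affine probability density with $b_y\le M$. For fixed $d$, every law on the cube that satisfies \eqref{eq:model} with nonnegative factors and $g_y\in C^2$ lies in $\mathcal P_d(2^d)$, with $\beta=2$ and some $B$. Keeping $M$ fixed as $d$ grows is a uniform version of the boundedness assumed in the proof in \cite{CC}. Define
\[
\RR_n(d,M)=\inf\ \sup_{\mathcal P_d(M)}\E(L_n-L^\star),\qquad \delta_n=n^{-\beta/(2\beta+r)},
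\]
where the infimum is over all classifiers, possibly randomized.

\subsection{Estimation in the relevant variables}
Split off three disjoint subsamples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $m=\lfloor n/3\rfloor$. Fix a class $y$ and a trial set $R$, and write $X_i=(U_i,Z_i)$ accordingly. Let $\varphi_l$ be the orthonormal tensor-product Legendre polynomials on $[-1,1]^R$. For $1\le J\le n$, estimate $h(u)=\int F_y(u,z)\,dz$ by
\begin{equation}\label{eq:h}
\hat h(u)=\frac1m\sum_{i\in\mathcal D_1}\one\{Y_i=y\}\sum_{l\in\{0,\dots,J-1\}^R}\varphi_l(U_i)\varphi_l(u).
\end{equation}
If $R\supset R_y$, then $h$ is $p_yg_y$ times a marginal of $b_y$, and we search for this marginal on a grid. Let $\tilde b$ be any multi-affine function of $u$ with vertex values in $\{i/n:1\le i\le2^{|R|}n\}$, and put
\[
V=\{\hat h\,q/\tilde b:\ q\text{ multi-affine on }[-1,1]^R\}.
\]
This space has dimension at most $2^{|R|}$. Let $(e_l)$ be an orthonormal basis of it in $L_2$. For suitable $R$, $J$ and $\tilde b$, the sections $F_y(\cdot,z)$ are close to $V$ on average. Because the dimension of $V$ is bounded, the costs of estimating the two factors will add rather than multiply.

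\subsection{Degree truncation in the remaining variables}
For a cut-off $1\le k\le d+1$ and a nonempty interval $I$ of consecutive indices in $\mathcal D_2$, define
\begin{equation}\label{eq:F}
\hat F_y(u,z)=\frac1{|I|}\sum_{i\in I}\one\{Y_i=y\}\sum_le_l(U_i)e_l(u)\sum_{S\subset R^c,\ |S|<k}3^{|S|}(Z_i)_S\,z_S .
\end{equation}
In $z$ this is the low-degree algorithm of Linial, Mansour and Nisan \cite{LMN}. The degree that a sample can resolve is studied for squared error on the Boolean cube by Biau \cite{Biau}. The intervals serve only to raise the confidence level, by the standard device of repetition and validation.

\subsection{Feature and degree selection}
All choices are made on the third subsample.

\medskip
\begin{algorithm}[H]
\caption{Classification with sparse densities and degree truncation}\label{alg}
\KwData{$\mathcal D_1,\mathcal D_2,\mathcal D_3$}
\KwIn{an upper bound $\bar r$ on the number of relevant variables per class}
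\KwOut{a rule $\hat y$}
\textbf{Learning}\\
\For{$y=1,\dots,c$}{form the candidates \eqref{eq:F} for all $R$ with $1\le|R|\le\bar r$ and all $J,\tilde b,k,I$}
\textbf{Classification}\\
Among the rules $\argmax_y\hat F_y$ obtained by taking one candidate for each class, return one with the fewest errors on $\mathcal D_3$.
\end{algorithm}
\medskip

The algorithm does not use $r$, $\beta$, $B$ or $M$. When $d$ is fixed one may take $\bar r=d$. For fixed $c$ and $\bar r$ it compares $(nd)^{O(1)}$ rules. The last sum in \eqref{eq:F} adds the first $k$ coefficients of the polynomial $\theta\mapsto\prod_{j\notin R}(1+3\theta Z_{ij}z_j)$, which takes $O(d^2)$ operations. So the number of arithmetic operations is polynomial, apart from integrals in at most $\bar r$ variables. The exponent is large, and we make no claim of practical speed.

\section{Numerical Results}
This section defines and evaluates the quantities that describe the risk. No simulation is involved.

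\subsection{The rate function}
Let $\rho_1,\dots,\rho_d$ be independent and uniform on $[0,1]$. For $0\le j\le d$ put
\[
q_j=\binom dj^{-1}\sum_{|S|=j}\rho_S^2,\qquad \gamma_j=\E\sqrt{q_j},\qquad N_j=3^j\binom dj,\qquad w_j=\min\{1,N_j/n\},
\]
and let $\gamma_{d+1}=0$. For real $n>0$ define
\begin{equation}\label{eq:psi}
\psi(n,d)=\min_{1\le k\le d+1}\Big\{n^{-1/2}\,\E\Big(\sum_{j<k}N_jq_j\Big)^{1/2}+\gamma_k\Big\}.
\end{equation}
Clearly $\psi(n/t,d)\le\sqrt t\,\psi(n,d)$ for $t\ge1$. For $n\ge1$, let $k_n$ be the least $j$ with $N_j>n$, or $d+1$ if there is none. Then $1\le k_n\le1+\log_3n$.

\subsection{Examples with logarithmic dimension}
For $\theta>0$ and $0\le\alpha<1$ let
\begin{align*}
\kappa(\theta)&=\int_0^1\sqrt{1+\theta u^2}\,du,&
\alpha(\theta)&=\frac{2\theta\kappa'(\theta)}{\kappa(\theta)}=\frac{\sqrt{1+\theta}}{\kappa(\theta)}-1,\\
\Gamma(\alpha)&=\inf_{\theta>0}\Big\{\ln\kappa(\theta)+\frac\alpha2\ln\frac3\theta\Big\},&
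H(\alpha)&=\alpha\ln\frac3\alpha+(1-\alpha)\ln\frac1{1-\alpha}.
\end{align*}
The function $\alpha(\theta)$ is continuous, with limits $0$ and $1$. The map $s\mapsto\kappa(e^s)$ is log-convex, being an integral of log-convex functions. Hence the infimum defining $\Gamma(\alpha(\theta))$ is attained at $\theta$. Put
\[
\kappa=\kappa(3)=1+\frac{\ln(2+\sqrt3)}{2\sqrt3}\approx1.3802,\quad
\alpha_\star=\alpha(3)=\frac2\kappa-1\approx0.4491,\quad
a_0=\frac1{H(\alpha_\star)}\approx0.8465 .
\]
The function $\Gamma$ is concave and upper semicontinuous, with $\Gamma(0)=0$ and maximum $\Gamma(\alpha_\star)=\ln\kappa$. It is therefore continuous and nondecreasing on $[0,\alpha_\star]$. The function $H$ is strictly concave, increases on $[0,3/4]$, and satisfies
\begin{equation}\label{eq:N}
e^{dH(j/d)}/(d+1)\le N_j\le e^{dH(j/d)} .
\end{equation}
For $a>0$, let $\alpha_a$ be the largest $\alpha\le\alpha_\star$ with $aH(\alpha)\le1$, and define
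\[
\zeta(a)=\tfrac12-a\,\Gamma(\alpha_a).
\]
In particular $\zeta(a)=\frac12-a\ln\kappa$ for $a\le a_0$. We show in the proof of Corollary \ref{cor1} that $\psi(n,d)=n^{-\zeta(a)+o(1)}$ when $d\sim a\ln n$. Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|cccc|}\hline
$a$&0.310&0.517&0.665&0.776&0.8465&1.255&2.362&5.677\\\hline
$\zeta(a)$&0.400&0.333&0.286&0.250&0.227&0.167&0.127&0.100\\\hline
\end{tabular}
\caption{The first four columns give the values of $d/\ln n$ at which the rate $n^{-2/(4+r)}$ is lost, for $r=1,2,3,4$. The last four have $\alpha_a=\alpha(\theta)$ with $\theta=3,1,1/3,1/10$.}
\label{tab}
\end{table}

\section{Asymptotic Properties}
Unless stated otherwise, the constant $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c,r,\bar r,\beta,B$ and $M$. They never depend on $n$, $d$ or the law.

\begin{theorem}\label{thm}
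Let $1<M<\infty$. For all $n\ge3$ and $d\ge r$,
\begin{equation}\label{eq:main}
\RR_n(d,M)\asymp\delta_n+\psi(n,d).
\end{equation}
The lower bound holds even if the class probabilities are known and equal. Algorithm \ref{alg} with $\bar r\ge r$ attains the upper bound. Moreover, for every law in $\mathcal P_d(M)$ and every $t\ge1$, it satisfies
\begin{equation}\label{eq:dev}
L_n-L^\star\le C\{\delta_n+t\delta_n^2+\psi(n/t,d)\}
\end{equation}
with probability at least $1-(2c+2)e^{-t}$. For $M=\infty$, \eqref{eq:dev} holds with $\kappa^d\sqrt{t/n}$ in place of $\psi(n/t,d)$.
\end{theorem}

The proof occupies Sections \ref{s:pre}--\ref{s:low}. It uses four standard facts.
\begin{itemize}
\item[(F1)] Jackson's theorem \cite{Timan}. A function $h$ on $[-1,1]^r$ is uniformly within $C\|h\|_{C^\beta}J^{-\beta}$ of a polynomial of degree less than $J$ in each variable.
\item[(F2)] Talagrand's inequality, in the form of \cite{Bousquet}. Let $W$ be a Euclidean random vector with $|W|\le K$ and $\E\langle W,v\rangle^2\le\sigma^2$ for all unit vectors $v$. Let $\Delta$ be the distance from $\E W$ to the mean of $m$ independent copies. Then $\Delta\le2\E\Delta+C(\sigma\sqrt{t/m}+Kt/m)$ with probability at least $1-e^{-t}$, where $C$ is absolute.
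\item[(F3)] Hoeffding's inequalities \cite{Hoeffding}. A binomial or hypergeometric count from $s$ draws exceeds its mean by $s\varepsilon$ with probability at most $e^{-2s\varepsilon^2}$, and likewise for the lower tail. The hypergeometric moment generating function is at most the binomial one with the same proportion.
\item[(F4)] Gaussian hypercontractivity \cite[Chapter 5]{Janson}. A polynomial $Q$ of degree $l$ in jointly Gaussian variables satisfies $(\E|Q|^p)^{1/p}\le(p-1)^{l/2}(\E Q^2)^{1/2}$ for $p\ge2$.
\end{itemize}

\subsection{Properties of the rate function}\label{s:pre}
\begin{lemma}\label{lem1}
\begin{itemize}
\item[(a)] We have $q_0\ge\dots\ge q_d$. For $j\le d$, $2^{-j}\le\gamma_j\le3^{-j/2}$, and $\gamma_j$ is nondecreasing in $d$.
\item[(b)] For any square-integrable random coefficients $\theta_S$,
\[
\E\Big\|\sum_S\theta_Sx_S\Big\|_1\le\E\Big(\sum_jq_j\sum_{|S|=j}\E\theta_S^2\Big)^{1/2}.
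\]
\item[(c)] We have $\max_{j\le d}\sqrt{w_j}\,\gamma_j\le\psi(n,d)\le\kappa^dn^{-1/2}$. In particular, $\psi(n,d)\ge\frac12\min\{1,\sqrt{d/n}\}$.
\item[(d)] For $0\le j<d$, $\ e^{d\Gamma(j/d)}/(d+1)\le\sqrt{N_j}\,\gamma_j\le e^{d\Gamma(j/d)}$.
\item[(e)] For each $\alpha>\alpha_\star$ there is $\kappa_\alpha<\kappa$ such that $\E(\sum_{j>\alpha d}N_jq_j)^{1/2}\le\kappa_\alpha^d$ for all $d$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The variable $q_j$ is the average of $\rho_{\pi(1)}^2\cdots\rho_{\pi(j)}^2$ over permutations $\pi$, so it is nonincreasing in $j$. Jensen's inequality for this average gives $\gamma_j\ge2^{-j}$, and for the expectation it gives $\gamma_j\le3^{-j/2}$. In dimension $d+1$, $q_j$ is the average of its $d+1$ versions with one variable left out. Concavity of the square root gives the last claim.

(b) A uniform $x$ can be written as $x_i=s_i\rho_i$ with independent uniform signs $s_i$. Parseval's identity in the signs and Jensen's inequality bound the left side by $\E(\sum_S\rho_S^2\,\E\theta_S^2)^{1/2}$. This quantity is unchanged when the $\rho_i$ are permuted. Average over permutations and move the average inside the square root.

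(c) If $j<k$, the first term in \eqref{eq:psi} is at least $\sqrt{N_j/n}\,\gamma_j$. If $j\ge k$, the second is at least $\gamma_j$. This gives the lower bound, and $j=1$ gives the last claim. For the upper bound take $k=d+1$ and use, with $\theta=3$, the identity
\begin{equation}\label{eq:gen}
\sum_j(\theta/3)^jN_jq_j=\prod_{i=1}^d(1+\theta\rho_i^2).
\end{equation}

(d) The case $j=0$ is trivial. Otherwise choose $\theta$ with $\alpha(\theta)=j/d$. Under a new law $\tilde\PP$, let the $\rho_i$ be independent with density $\sqrt{1+\theta u^2}/\kappa(\theta)$ on $[0,1]$. Given $\rho$, let $W$ be a sum of independent Bernoulli variables with means $\theta\rho_i^2/(1+\theta\rho_i^2)$. Then $\tilde\PP(W=j\mid\rho)=(\theta/3)^jN_jq_j/\prod_i(1+\theta\rho_i^2)$, so
\[
\sqrt{N_j}\,\gamma_j=(3/\theta)^{j/2}\kappa(\theta)^d\ \tilde\E\sqrt{\tilde\PP(W=j\mid\rho)}
=e^{d\Gamma(j/d)}\,\tilde\E\sqrt{\tilde\PP(W=j\mid\rho)} .
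\]
The last expectation lies between $\tilde\PP(W=j)$ and $1$. Unconditionally, $W$ is binomial with parameters $d$ and $\alpha(\theta)=j/d$. Its mode is $j$, so $\tilde\PP(W=j)\ge1/(d+1)$.

(e) By \eqref{eq:gen}, the expectation is at most $\{\kappa(\theta)(3/\theta)^{\alpha/2}\}^d$ for every $\theta\ge3$. At $\theta=3$ the expression in braces equals $\kappa$, and its logarithm has derivative $(\alpha_\star-\alpha)/2<0$ with respect to $\ln\theta$.
\end{proof}

\subsection{Proof of the upper bound}
By Lemma \ref{lem1}(c), the bound is trivial if $t>m$, so let $t\le m$. Fix a class and drop its index from $p,g,b,F,\hat F$. Take $R\supset R_y$ with $|R|=r$. The marginal $\bar b(u)=\int b(u,z)\,dz$ is a multi-affine density in $r$ variables. Hence $h=pg\bar b$ satisfies $0\le h\le2^rB$ and $\|h\|_{C^\beta}\le C$.

\emph{Step 1: the marginal.} Take $J=\lceil n^{1/(2\beta+r)}\rceil$, so that $J^r/m\lesssim\delta_n^2$. By (F1), $\|\E\hat h-h\|_2\lesssim\delta_n$. Also $\E\|\hat h-\E\hat h\|_2^2\le2^rBJ^r/m$. The normalized univariate Legendre polynomial of degree $l$ is bounded by $\sqrt{2l+1}$. So (F2) applies to $W=\one\{Y=y\}(\varphi_l(U))_l$, with $K=J^r$ and $\sigma^2=2^rB$. With probability at least $1-e^{-t}$,
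\begin{equation}\label{eq:s1}
\|\hat h-h\|_2\lesssim\delta_n+\sqrt{t/n}+t\delta_n^2 .
\end{equation}

\emph{Step 2: the space $V$.} Take $\tilde b(v)=\max\{1,\lceil n\bar b(v)\rceil\}/n$ at the vertices. Then $\bar b\le\tilde b\le\bar b+1/n$ everywhere. For each $z$ the function $\hat h\,b(\cdot,z)/\tilde b$ lies in $V$, and
\[
F-\frac{\hat h\,b}{\tilde b}=\frac b{\tilde b}\big\{h-\hat h+pg(\tilde b-\bar b)\big\}.
\]
By \eqref{eq:interp}, $\sup_ub(u,z)/\tilde b(u)\le\sum_vb(v,z)/\tilde b(v)$, and the right side has integral at most $2^r$ in $z$. Let $\Pi$ be the orthogonal projection onto $V$, acting on the variable $u$. Then
\begin{equation}\label{eq:s2}
\|F-\Pi F\|_1\le\int\|F(\cdot,z)-\Pi F(\cdot,z)\|_2\,dz\le2^r\big(\|\hat h-h\|_2+B/n\big).
\end{equation}

\emph{Step 3: the coefficients.} Condition on $\mathcal D_1$. We have $\Pi F=\sum_le_l(u)A_l(z)$, where
\[
A_l(z)=\int e_l(u)F(u,z)\,du=\sum_{S\subset R^c}\theta_{l,S}z_S .
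\]
Since $|A_l|\le BM$, Parseval's identity on the vertices gives $\sum_S\theta_{l,S}^2\le B^2M^2$. For $|S|<k$, the coefficient of $e_l(u)z_S$ in \eqref{eq:F} is unbiased for $\theta_{l,S}$. As $F(u,\cdot)$ is multi-affine and odd moments vanish, $\int z_S^2F(u,z)\,dz=3^{-|S|}h(u)$. The variance of that coefficient is therefore at most
\[
\frac{9^{|S|}}{|I|}\iint e_l(u)^2z_S^2F(u,z)\,dz\,du\le\frac{2^rB\,3^{|S|}}{|I|}.
\]
Apply Lemma \ref{lem1}(b) to the estimated and the omitted coefficients separately, and use $\|e_l\|_1\le1$ and Lemma \ref{lem1}(a). This gives
\begin{equation}\label{eq:s3}
\E\big(\|\hat F-\Pi F\|_1\mid\mathcal D_1\big)\le2^r\Big\{\Big(\frac{2^rB}{|I|}\Big)^{1/2}\E\Big(\sum_{j<k}N_jq_j\Big)^{1/2}+BM\gamma_k\Big\}.
\end{equation}
The subsample $\mathcal D_2$ contains $\lceil t\rceil$ disjoint intervals of length at least $m/(4t)\ge n/(20t)$. For these intervals and a suitable $k$, the right side is at most $C\psi(n/t,d)$. If $M=\infty$, take $k=d+1$. Then nothing is omitted, the term containing $M$ is absent, and the bound is $C\kappa^d\sqrt{t/n}$. By Markov's inequality and independence, with probability at least $1-e^{-t}$ one of the intervals has error at most $e$ times the bound.

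\emph{Step 4: selection.} Combine these estimates for all classes with \eqref{eq:VR}. With probability at least $1-2ce^{-t}$, some rule compared by the algorithm has excess error at most
\[
C\{\delta_n+t\delta_n^2+\sqrt{t/n}+\psi(n/t,d)\}.
\]
There are at most $(nd)^C$ rules, all independent of $\mathcal D_3$. By (F3) and a union bound, selection adds at most $C\sqrt{(\ln(nd)+t)/n}$ with probability at least $1-2e^{-t}$. Now $\sqrt{\ln n/n}\lesssim\delta_n$. Since $L_n-L^\star\le1$, the terms $\sqrt{t/n}$ and $\sqrt{\ln d/n}$ may be replaced by $\min\{1,\sqrt{td/n}\}$. By Lemma \ref{lem1}(c), this is at most $2\psi(n/t,d)\le2\kappa^d\sqrt{t/n}$.

This proves \eqref{eq:dev} and its version for $M=\infty$. The right side of \eqref{eq:dev} is at most $Ct\{\delta_n+\psi(n,d)\}$, so integrating the tail gives the upper bound in \eqref{eq:main}.\qed

\subsection{Bounded approximation of random polynomials}
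The natural prior for a lower bound is a random homogeneous polynomial of degree $j$. Such a polynomial is not bounded. Nor can it be replaced by bounded polynomials of the same degree, whose metric entropy at fixed degree and accuracy is only $O(\ln d)$ \cite{EIS}. Truncation restores boundedness, but it creates terms of lower degree, which are easier to learn. The next lemma shows that these terms can be almost entirely removed. The idea of truncating a random series and correcting the remainder goes back to \cite{dLKK}. A sine map is also used to keep densities bounded in a lower bound in \cite{FGL}.

Identify a function $\nu$ on $\{-1,1\}^d$ with its multi-affine extension. Let $P_{<j}\nu$ be its part of degree less than $j$. Let $\vn\nu^2=\sum_S\hat\nu(S)^2$ be its mean square over the vertices, and define a Hilbert norm by
\[
[\nu]_j^2=\vn\nu^2+16^j\vn{P_{<j}\nu}^2 .
\]
On the solid cube, $\|\nu\|_2^2=\sum_S3^{-|S|}\hat\nu(S)^2$. Hence
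\begin{equation}\label{eq:norm}
\|\nu\|_2\le\vn\nu,\qquad\|\nu\|_2\le3^{-j/2}[\nu]_j .
\end{equation}
Let $\mathcal K_A=\{\nu:\|\nu\|_\infty\le A,\ \hat\nu(\emptyset)=0\}$. With independent standard normal variables $\xi_S$, put
\[
G_j(x)=\binom dj^{-1/2}\sum_{|S|=j}\xi_Sx_S .
\]

\begin{lemma}\label{lem2}
For every $\eta>0$ there is $A$, depending only on $\eta$, such that for all $d$ and all $1\le j\le0.49d$,
\[
\E\min_{\nu\in\mathcal K_A}[\nu-G_j]_j^2\le\eta^2 .
\]
\end{lemma}

\begin{proof}
All functions in this proof are defined on the vertices. Write $G=G_j$ and $p=10^{-5}j$. Let $S_1,S_2,\dots$ be independent uniform $j$-subsets of $\{1,\dots,d\}$. We first show that
\begin{equation}\label{eq:walk}
\pi_l:=\PP\big(|S_1\triangle\cdots\triangle S_l|<j\big)\le2e^{-4p}\qquad(l\ge3).
\end{equation}
Put $T'=S_1\triangle\cdots\triangle S_{l-2}$ and $T=T'\triangle S_{l-1}$. The event $|T|<j/5$ forces $|T'|<6j/5<3d/5$ and $|S_{l-1}\cap T'|>4j/5$. By (F3), conditionally on $T'$, its probability is at most $e^{-2j/25}$. Next, $|T\triangle S_l|<j$ is equivalent to $|T\cap S_l|>|T|/2$. Given $T$, this count is hypergeometric with $|T|$ draws and proportion $j/d\le0.49$. If $|T|\ge j/5$, (F3) bounds the probability by $e^{-4p}$. This proves \eqref{eq:walk}.

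For $0<s\le1$ let $\phi(v)=s^{-1}e^{s^2/2}\sin(sv)$. The generating function of the Hermite polynomials $\mathrm{He}_l$ gives
\[
Q:=\phi(G)-G=\sum_{l\ge3\text{ odd}}(-1)^{(l-1)/2}\frac{s^{l-1}}{l!}\,\mathrm{He}_l(G).
\]
At each vertex $G$ is standard normal, so $\E\vn Q^2=\sum_{l\ge3\text{ odd}}s^{2l-2}/l!\le s^4$. For vertices $x,x'$ with coordinatewise product $xx'$, we have $\E G(x)G(x')=\E(xx')_{S_1}$. Therefore
\[
\E\,\mathrm{He}_l(G(x))\,\mathrm{He}_l(G(x'))=l!\,\{\E(xx')_{S_1}\}^l=l!\,\E(xx')_{S_1\triangle\cdots\triangle S_l}.
\]
It follows that the coefficients of $\mathrm{He}_l(G)$ are uncorrelated, and that the one at $S$ has second moment $l!\,\PP(S_1\triangle\cdots\triangle S_l=S)$. At each vertex, $P_{<j}\mathrm{He}_l(G)$ is thus a polynomial of degree at most $l$ in the $\xi_S$, with second moment $l!\,\pi_l$.

Let $Q_0=P_{<j}Q$. If $p\ge2$, then (F4), \eqref{eq:walk} and Minkowski's inequality give, at each vertex,
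\[
(\E|Q_0(x)|^p)^{1/p}\le\sqrt2\,e^{-2p}\sum_{l\ge0}\frac{p^{l/2}}{\sqrt{l!}}\le2e^{-p}.
\]
The last step is the Cauchy--Schwarz inequality, with $\sum_l2^{-l}=2$ and $\sum_l(2p)^l/l!=e^{2p}$. Now put
\[
Q_1=Q_0\one\{|Q_0|\le1\},\qquad\nu=\phi(G)-Q_1 .
\]
Then $\|\nu\|_\infty\le\|\phi\|_\infty+1$ and $\nu-G=Q-Q_1$. We have $\vn{Q_1}\le\vn{Q_0}\le\vn Q$. Also $P_{<j}(\nu-G)=P_{<j}(Q_0-Q_1)$ and $(Q_0-Q_1)^2\le|Q_0|^p$. Consequently
\[
\E[\nu-G]_j^2\le4s^4+16^j(2e^{-p})^p .
\]
The last term depends on neither $s$ nor $d$, and it tends to zero as $j\to\infty$ because $p=10^{-5}j$. Choose $j_0$ so that, for $j\ge j_0$, $p\ge2$ and this term is at most $\eta^2/2$.

For $j<j_0$ take instead $\nu=\phi(G)$, which has $\E[\nu-G]_j^2\le(1+16^{j_0})s^4$. A small enough $s$ makes both bounds at most $\eta^2$. Finally subtract $\hat\nu(\emptyset)$ from $\nu$. This does not increase $[\nu-G]_j$ and at most doubles $\|\nu\|_\infty$, so $A=2(\|\phi\|_\infty+1)$ suffices.
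\end{proof}

\subsection{Proof of the lower bound}\label{s:low}
\emph{Step 1: reduction.} We use a form of Assouad's method \cite{Assouad}. Let $p_y=1/c$, $f_1=1+D$ and $f_2=\dots=f_c=1$, where $\int D=0$ and $|D|\le1/2$. Given a trained rule, put $\sigma(x)=1$ if it assigns $x$ to class $1$, and $\sigma(x)=-1$ otherwise. Then
\begin{equation}\label{eq:regret}
L_n-L^\star=\frac1{2c}\int(|D|-\sigma D).
\end{equation}
Let $D$ be a function of finitely many independent symmetric random variables $\xi_i$. Suppose that changing the sign of $\xi_i$ changes $D$ by at most $2\tau|\xi_i|/\sqrt n$ in $\|\cdot\|_2$. We claim that the posterior means $\bar\xi_i=\E(\xi_i\mid\text{data})$ satisfy
\begin{equation}\label{eq:post}
\E\bar\xi_i^2\le\tau^2\,\E\xi_i^4 .
\end{equation}
Any independent randomization of the rule is counted as part of the data.

By Jensen's inequality, conditioning also on $|\xi_i|$ and on the other variables can only increase the left side. Given these, the sample has one of two equally likely densities $P_+,P_-$, corresponding to $D_+,D_-$. The conditional second moment of the posterior mean is then
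\[
\xi_i^2\int\frac{(P_+-P_-)^2}{2(P_++P_-)}
\le\xi_i^2\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2
\le\xi_i^2\,\frac n{2c}\|D_+-D_-\|_2^2\le\tau^2\xi_i^4 .
\]
Here we used subadditivity of the squared Hellinger distance over the observations, and $1+D_\pm\ge1/2$. This proves \eqref{eq:post}.

\emph{Step 2: the term $\delta_n$.} This is the classical construction. Divide the cube of the first $r$ variables into $J^r$ equal cubes with centres $u_i$, where $J=\lceil n^{1/(2\beta+r)}\rceil$. Fix a smooth function $K\not\equiv0$ with compact support in $(-1,1)^r$, $|K|\le1$ and $\int K=0$. With independent uniform signs $\xi_i$, put
\[
D=\tau J^{-\beta}\sum_i\xi_iK(J(u-u_i)).
\]
For a small constant $\tau\le1/2$ we have $\|1+D\|_{C^\beta}\le B$, so the law lies in $\mathcal P_d(M)$, with $b_1=1$. A sign change moves $D$ by at most $2\tau J^{-\beta-r/2}\le2\tau/\sqrt n$. Hence $\E|\bar\xi_i|\le1/2$ by \eqref{eq:post}, and \eqref{eq:regret} gives
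\[
\RR_n(d,M)\ge\tau J^{-\beta}\|K\|_1/(4c)\gtrsim\delta_n .
\]

\emph{Step 3: a prior on the multi-affine factor.} Let $k'=\min\{k_n,\lfloor0.49d\rfloor\}$ and
\[
\psi'=\E\Big(\sum_{j=1}^{k'}w_jq_j\Big)^{1/2}.
\]
We show that $\RR_n(d,M)\gtrsim\psi'$, and may assume $k'\ge1$. Take $\eta=1/16$ and the constant $A$ of Lemma \ref{lem2}. For $1\le j\le k'$, let $\nu_j$ be the point of $\mathcal K_A$ nearest to $G_j$ in the norm $[\cdot]_j$. The set $\mathcal K_A$ is closed, convex and symmetric. So $\nu_j$ is an odd function of $G_j$, and it is $1$-Lipschitz in that norm. Put $\tau=\min\{1/8,\,1/(8A),\,(M-1)/(4A)\}$ and
\[
D=\tau\sum_{j=1}^{k'}\sqrt{w_j}\,\nu_j,\qquad D_0=\tau\sum_{j=1}^{k'}\sqrt{w_j}\,G_j .
\]
For $j<k'$ we have $w_j=N_j/n\le1$ and $N_{j-1}/N_j\le1/3$. Therefore $\sum_{j=1}^{k'}\sqrt{w_j}\le1+(1-3^{-1/2})^{-1}<4$, and $|D|\le\min\{1/2,M-1\}$. The law lies in $\mathcal P_d(M)$, with $g_1=1$ and $b_1=1+D$.

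Changing the sign of $\xi_S$, where $|S|=j$, moves $G_j$ by $2|\xi_S|\binom dj^{-1/2}$ in $[\cdot]_j$. By the Lipschitz property and \eqref{eq:norm}, it moves $D$ in $\|\cdot\|_2$ by at most
\[
2\tau|\xi_S|\sqrt{w_j/N_j}\le2\tau|\xi_S|/\sqrt n .
\]
So \eqref{eq:post} gives $\E\bar\xi_S^2\le3\tau^2$. By Lemma \ref{lem1}(b),
\begin{equation}\label{eq:l1}
\E\int\sigma D_0\le\E\big\|\E(D_0\mid\text{data})\big\|_1\le\sqrt3\,\tau^2\psi' .
\end{equation}
For fixed $x$, $D_0(x)$ is centred normal with variance $\tau^2\sum_{j=1}^{k'}w_jq_j$, evaluated at $\rho_i=|x_i|$. Hence
\begin{equation}\label{eq:l2}
\E\|D_0\|_1=\sqrt{2/\pi}\,\tau\psi' .
\end{equation}

It remains to compare $D$ with $D_0$. The differences $\Delta_j=\nu_j-G_j$ are independent, they are centred by oddness, and $\E[\Delta_j]_j^2\le\eta^2$. For their low-degree parts, \eqref{eq:norm} and $\gamma_j\ge2^{-j}$ give
\[
\E\Big\|\sum_j\sqrt{w_j}\,P_{<j}\Delta_j\Big\|_1\le\eta\sum_j4^{-j}\sqrt{w_j}\le\eta\sum_j2^{-j}\sqrt{w_j}\,\gamma_j\le\eta\psi' .
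\]
For the other parts, independence removes the cross terms in the second moments. Lemma \ref{lem1}(a) and (b) then give
\[
\E\Big\|\sum_j\sqrt{w_j}\,(\Delta_j-P_{<j}\Delta_j)\Big\|_1
\le\E\Big(\sum_jw_j\sum_{|S|\ge j}q_{|S|}\,\E\hat\Delta_j(S)^2\Big)^{1/2}\le\eta\psi' .
\]
Thus $\E\|D-D_0\|_1\le2\eta\tau\psi'$. Replacing $D$ by $D_0$ changes the integral in \eqref{eq:regret} by at most $2\|D-D_0\|_1$. With \eqref{eq:l1} and \eqref{eq:l2}, we obtain
\begin{equation}\label{eq:l3}
\RR_n(d,M)\ge\frac{\tau\psi'}{2c}\Big(\sqrt{2/\pi}-\sqrt3\,\tau-4\eta\Big)\ge\frac{\tau\psi'}{8c}.
\end{equation}

\emph{Step 4: comparison with $\psi$.} If $k_n\le0.49d$, then $k'=k_n$ and $w_{k'}=1$. Taking $k=k_n$ in \eqref{eq:psi} gives $\psi\le n^{-1/2}+2\psi'$.

Now suppose that $k_n>\alpha d$ for a fixed $\alpha\in(\alpha_\star,0.49]$. Every $j\le\alpha d$ then has $j\le k'$ and $w_j=N_j/n$. By \eqref{eq:gen} and Lemma \ref{lem1}(e),
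\[
\kappa^d=\E\Big(\sum_jN_jq_j\Big)^{1/2}\le1+\sqrt n\,\psi'+\kappa_\alpha^d .
\]
Since $\kappa_\alpha^d\le\kappa^d/2$ for all but finitely many $d$, it follows that
\begin{equation}\label{eq:l4}
\psi\le\kappa^dn^{-1/2}\le C_\alpha(\psi'+n^{-1/2}).
\end{equation}
With $\alpha=0.49$ this covers the remaining case. As $n^{-1/2}\le\delta_n$, Step 2 and \eqref{eq:l3} give the lower bound in \eqref{eq:main}. The proof of Theorem \ref{thm} is complete.\qed

\subsection{Dimension thresholds and sample sizes}
Now let $d$ vary with $n$. Almost sure statements refer to Algorithm \ref{alg} and hold for any sequence of laws in $\mathcal P_d(M)$, however the samples for different $n$ are coupled.

\begin{corollary}\label{cor1}
Let $1<M<\infty$ and $n\to\infty$.
\begin{itemize}
\item[(a)] If $d\le a\ln n$ for a fixed $a<a_0$, then $\RR_n(d,M)\asymp\delta_n+\kappa^dn^{-1/2}$, with constants that also depend on $a$. This holds for $M=\infty$ as well.
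\item[(b)] The function $\zeta$ is continuous and decreases strictly from $1/2$ to $0$. If $d/\ln n\to a\in(0,\infty)$, then
\[
\RR_n(d,M)=n^{-\min\{\beta/(2\beta+r),\,\zeta(a)\}+o(1)}.
\]
\item[(c)] Let $a^\star$ solve $\zeta(a^\star)=\beta/(2\beta+r)$. If $\limsup d/\ln n<a^\star$, then $L_n-L^\star=O(\delta_n)$ in mean and almost surely. If $\limsup d/\ln n>a^\star$, then $\RR_n(d,M)/\delta_n$ is unbounded. If $a^\star<a_0$, as happens for $\beta=2$ and $r\le4$, then
\[
\RR_n(d,M)=O(\delta_n)\quad\text{if and only if}\quad d\le\frac{r\ln n}{2(2\beta+r)\ln\kappa}+O(1).
\]
\item[(d)] If $d/\ln n\to\infty$ and $\ln d=o(\ln n)$, then
\[
\RR_n(d,M)=\exp\Big\{-\Big(\frac{\ln3}2+o(1)\Big)\frac{\ln n}{\ln(d/\ln n)}\Big\}.
\]
\item[(e)] $\RR_n(d,M)\to0$ if and only if $\ln d=o(\ln n)$. In that case $L_n-L^\star\to0$ almost surely.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The upper bound follows from the version of \eqref{eq:dev} for $M=\infty$. Choose $\alpha\in(\alpha_\star,0.49]$ with $aH(\alpha)\le1$. Then $k_n>\alpha d$ by \eqref{eq:N}, and the lower bound follows from \eqref{eq:l3}, \eqref{eq:l4} and $\RR_n\gtrsim\delta_n$. It extends to $M=\infty$ by inclusion.

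(b) For $0<\alpha<\alpha_a$ and $j=\lfloor\alpha d\rfloor$, we have $N_j\le n$ for large $n$. By Lemma \ref{lem1}(c) and (d),
\begin{equation}\label{eq:c1}
\psi\ge\sqrt{w_j}\,\gamma_j=n^{-1/2+a\Gamma(\alpha)+o(1)} .
\end{equation}
Letting $\alpha\uparrow\alpha_a$ gives $\psi\ge n^{-\zeta(a)+o(1)}$. If $a\le a_0$, the reverse inequality is $\psi\le\kappa^dn^{-1/2}$. If $a>a_0$, then $k_n/d\to\alpha_a<\alpha_\star$ by \eqref{eq:N}. The cut-off $k_n$ then gives
\[
\psi\le n^{-1/2}\sum_{j\le k_n}\sqrt{N_j}\,\gamma_j\le(d+1)\,n^{-1/2}e^{d\Gamma(k_n/d)}=n^{-\zeta(a)+o(1)} .
\]

Continuity of $\zeta$ follows from that of $\Gamma$, and $\zeta$ decreases linearly on $(0,a_0]$. For $a\ge a_0$ we have $a=1/H(\alpha)$ with $\alpha=\alpha_a$, so
\[
\zeta(a)=\frac{\lambda(\alpha)}{H(\alpha)/\alpha},\qquad\lambda(\alpha)=\frac{H(\alpha)/2-\Gamma(\alpha)}{\alpha}.
\]
By Lemma \ref{lem1}(d) and \eqref{eq:N}, $\lambda(\alpha)$ is the limit of $-j^{-1}\ln\gamma_j$ as $j\to\infty$ with $d=\lceil j/\alpha\rceil$. By Lemma \ref{lem1}(a), $\lambda$ is nondecreasing, with values in $[\frac12\ln3,\ln2]$. The ratio $H(\alpha)/\alpha$ is strictly decreasing and tends to infinity as $\alpha\downarrow0$. Since $\alpha_a$ decreases strictly to $0$, so does $\zeta(a)$.

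(c) Suppose that $\limsup d/\ln n<a^\star$. Then $\psi(n,d)\le n^{-\varepsilon}\delta_n$ for some $\varepsilon>0$ and all large $n$. To see this, apply the proof of (b) along subsequences on which $d/\ln n$ converges, and use $\psi\le\kappa^dn^{-1/2}$ if the limit is zero. The bound in mean follows from Theorem \ref{thm}. The almost sure bound follows from \eqref{eq:dev} with $t=2\ln n$ and the Borel--Cantelli lemma.

The quantity $\sqrt{w_j}\,\gamma_j$ in \eqref{eq:c1} is nondecreasing in $d$. So $d\ge a\ln n$ implies $\psi\ge n^{-\zeta(a)+o(1)}$, which proves the second claim. The last claim follows from the second and from (a), because $\kappa^dn^{-1/2}=\kappa^{d-a^\star\ln n}\delta_n$ when $a^\star<a_0$.

(d) We first show that, whenever $k=k_n\le d/3$,
\begin{equation}\label{eq:c2}
3^{-k/2}e^{-2k^2/(5d)}\le\psi\le4\cdot3^{-k/2}.
\end{equation}
By Jensen's inequality, the square of the first term in \eqref{eq:psi} is at most $n^{-1}\sum_{j<k}\binom dj\le2n^{-1}\binom d{k-1}\le6\cdot3^{-k}$. With $\gamma_k\le3^{-k/2}$, this gives the upper bound. For independent uniform $k$-subsets $S,S'$, (F3) gives
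\[
\E q_k^2=9^{-k}\,\E(9/5)^{|S\cap S'|}\le9^{-k}e^{4k^2/(5d)} .
\]
Since $w_k=1$, H\"older's inequality yields $\psi\ge\gamma_k\ge(\E q_k)^{3/2}(\E q_k^2)^{-1/2}$. This is the lower bound.

Under the assumptions of (d), $k_n\le1+\log_3n=o(d)$, and $\ell=\ln(d/\ln n)$ satisfies $\ell\to\infty$ and $\ell=o(\ln n)$. We have $(3d/j)^j\le N_j\le(3ed/j)^j$. For $j\sim s\ln n/\ell$ with fixed $s>0$, this gives $\ln N_j\sim s\ln n$. Hence $k_n\sim\ln n/\ell$. Now apply \eqref{eq:c2}, and note that $\psi=n^{-o(1)}$ dominates $\delta_n$.

(e) If $d\ge n^\varepsilon$ along a subsequence, then $k_n$ is bounded along it, and $\psi\ge\gamma_{k_n}\ge2^{-k_n}$ for large $n$. Conversely, let $\ln d=o(\ln n)$. For every fixed $K$, the cut-off $\min\{K,d+1\}$ and Jensen's inequality give
\[
\psi(n/t,d)\le\sqrt{t(d+1)^K/n}+3^{-K/2}.
\]
So $\psi(n/t,d)\to0$ both for $t=1$ and for $t=2\ln n$. Theorem \ref{thm} and the Borel--Cantelli lemma finish the proof.
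\end{proof}

For $M=\infty$ and $d/\ln n$ above $a_0$, the lower bound of Theorem \ref{thm} remains valid, but we do not prove a matching upper bound. For finite $M$ the theorem also gives the sample size required in high dimension.

\begin{corollary}\label{cor2}
Let $1<M<\infty$. If $d\ge(\ln n)^2$, then $\RR_n(d,M)\asymp3^{-k_n/2}$. Let $n(\epsilon,d)$ be the least $n\ge3$ with $\RR_n(d,M)\le\epsilon$. There is a constant $C$ such that, for every $\epsilon\in(0,1)$ and all sufficiently large $d$,
\[
d^{\,2\log_3(1/\epsilon)-C}\le n(\epsilon,d)\le d^{\,2\log_3(1/\epsilon)+C}.
\]
\end{corollary}

\begin{proof}
For bounded $n$, both sides of the first claim are of order one. For large $n$ and $d\ge(\ln n)^2$, we have $k_n\le d/3$ and $k_n^2/d\le C$, so \eqref{eq:c2} gives $\psi\asymp3^{-k_n/2}$. Also $k_n=o(\ln n)$ uniformly in such $d$, because $N_j\ge(3d/j)^j$. Hence $\delta_n\lesssim3^{-k_n/2}$, and the first claim follows from Theorem \ref{thm}.

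If $n=d^s$ for a fixed integer $s\ge1$ and $d$ is large, then $k_n\in\{s,s+1\}$. So $\RR_n(d,M)\asymp3^{-s/2}$, with constants independent of $s$. The second claim follows because $\RR_n(d,M)$ is nonincreasing in $n$.
\end{proof}

\end{document}
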